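# Which Interrupt Rules Can Be Learned? Minimax Regret for Renewal Processes with Progress Signals

Claude

*Autonomous unpublished manuscript*

We study bandits with interrupts in which a running task emits progress signals. The controller competes with the best member of an arbitrary class of signal-dependent interrupt rules. We assume no model for the signals and no moment condition on the completion times. Let $\tau$ be the time horizon, let the best rule spend time of order $\ell$ per unit of reward, and let $N=\tau/\ell$. We introduce the *layered breadth* $d_J$ of a class, which interpolates between its one-sided star number $s=d_1$ and its one-sided eluder dimension $d_\infty$. For every nontrivial class and every $\ell\ge 10^5s$, we prove that the minimax regret is $\sqrt{N d_{\lceil\log\ell\rceil}}$, up to factors polylogarithmic in $s$ and an additive term $s\,\mathrm{polylog}(\tau)$. There is no additional factor for the size or the VC dimension of the class. We also prove that every nontrivial class has one of four regret rates: $\Theta(\sqrt N)$, $\Theta(\sqrt{N\log\ell})$, $\tilde\Theta(\sqrt{N\ell})$ or $\Theta(N)$.

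**Keywords:** multi-armed bandits; renewal theory; restarts; censored feedback; star number; minimax regret

## 1 INTRODUCTION

A server that is paid for completed tasks should abandon a task once a fresh one is more promising. Cayci, Eryilmaz and Srikant [1] turned this observation into a learning problem, called bandits with interrupts (BwI). Their controller interrupts by a timer. A long trial reveals the outcome of every shorter trial, so many timer values can be learned together.

Most tasks reveal more than their age. A solver reports conflicts, a training job reports losses, and a software agent produces a log that a monitor can score [4, 5]. Rules that use such signals are generally not nested. One rule is more patient on some tasks and less patient on others, so a trial of one rule gives only a censored view of the rest.

This paper determines how far the information sharing of [1] extends. Given an arbitrary class of interrupt rules, we ask how many bandit arms it is worth. The answer is a combinatorial parameter of the class, evaluated at a depth set by the rarity of rewards.

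### 1.1 Related Work

For $K$ task types and $L$ timer values, [1] gives distribution-dependent logarithmic regret under moment assumptions. The follow-up [2] obtains $O(\sqrt{\tau\log\tau})$ regret for a continuum of timer values. Luby, Sinclair and Zuckerman [3] showed that an unknown runtime distribution costs a logarithmic factor in the time to the first success. The idea of dividing time among dyadic scales comes from their work. None of these results uses progress signals.

Streeter [4] allows general signals. He proves that, for a known distribution, repeating the rule with the best ratio of success probability to cost minimizes the expected time to success. He studies the unknown distribution experimentally. Agnostic learning of policy classes in episodic problems is studied in [6, 7], where a trial costs one episode however early it ends. To our knowledge, no earlier work characterizes the regret of general classes of interrupt rules under a time budget.

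The star number is due to Hanneke and Yang [8]. Hanneke [9] identified its one-sided version with the VC dimension of a closure of the class. The eluder dimension is due to Russo and Van Roy [10], and its combinatorial form is studied in [11].

Our algorithms use several known ideas. Exploring with a distribution over surviving policies comes from [12]. Selecting among learners by their realized rewards is related to regret balancing [13] and to the analysis of MOSS [14]. A bonus inversely proportional to the sample size appears in [15]. Appendix D uses exponential weights on estimated variances, in the spirit of Exp4.P [16].

### 1.2 Contributions

- We define the layered breadth and show that it determines the minimax regret of each class of finite breadth (Theorems 6.1 and 6.2). The ratio between the leading terms of the two bounds does not depend on $\tau$ or $\ell$.
- We prove a design theorem for set systems (Theorem 5.1). It lets us evaluate all rules at a cost nearly linear in $s$. Covering the class by $s$ rules and applying uniform convergence would cost $s$ times the VC dimension, which can be $s^2$.
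- We classify all classes of interrupt rules into four regret rates (Theorem 6.3).

### 1.3 Notation

We write $a\wedge b=\min\{a,b\}$, $\log=\log_2$ and $\psi(b)=b\log^4(2b)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. Throughout, $\tau,\ell\ge2$ and $H=\lceil\log\tau\rceil+3$.

## 2 PROBLEM FORMULATION

There are $K$ arms and a countable set of signals. A *history* is a string $z=(k,o_1,\dots,o_n)$ consisting of an arm and $n\ge0$ signals. The histories $(k)$ are called *roots*, and $\mathcal Z$ is the set of all histories.

A task of arm $k$ has a completion time $X\in[1,\infty]$ and a reward $R\in[0,1]$, which is paid on completion. Before completing, it emits signals at distinct times, none before time 1 and finitely many in any bounded interval. Let $Z(t)$ be the history formed by the signals emitted strictly before age $t$. The period during which $Z(t)=z$ is called *stage* $z$.

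Tasks are independent. Within a task, the signals, their times, $X$ and $R$ have an arbitrary unknown joint law that depends on the arm. To avoid measurability questions, we take all finite times and rewards of a task to be rational.

An *admissible policy* runs one task at a time and sees each signal when it is emitted. It may randomize, and it may interrupt at any age of at least 1. An interrupted task is lost. We write $Rew_\pi(\tau)$ for the reward collected by time $\tau$.

**Definition 2.1 (Interrupt Rule).** A *rule* is a set $A\subset\mathcal Z$ that contains exactly one root and is closed under nonempty prefixes. It starts a task of its arm and interrupts as soon as a signal takes the history outside $A$. Let $T_A\ge1$ and $R_A$ be the resulting duration and reward. The *reward rate* is $r(A)=\mathbb E[R_A]/\mathbb E[T_A]$, which is zero if $\mathbb E[T_A]=\infty$.

**Definition 2.2 (Regret).** For a known nonempty class $\mathcal A$ of rules, let $r^*=\sup_{A\in\mathcal A}r(A)$, and let
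$$Reg_\pi(\tau)=r^*\tau-\mathbb E[Rew_\pi(\tau)],\qquad Reg^*(\tau,\ell)=\inf_\pi\ \sup\ Reg_\pi(\tau).$$
The supremum is over all task laws with $1/\ell\le r^*\le2/\ell$. We write $N=\tau/\ell$.

By Wald's identity, repeating a rule $A$ earns at least $r(A)\tau-1$ in expectation. Our lower bounds therefore also hold against the best static rule, up to an additive 1.

**Definition 2.3 (Layered Breadth).** A *$J$-layered star* is a family of pairs $(A_i,z_i)\in\mathcal A\times\mathcal Z$, with layers $\lambda_i\in\{1,\dots,J\}$, such that
$$z_i\in A_i,\qquad z_i\notin A_{i'}\ \text{ whenever } i'\ne i \text{ and }\lambda_{i'}\le\lambda_i .$$
The histories $z_i$ are its *witnesses*. The *layered breadth* $d_J$ is the supremum of the sizes of such families. We call $s=d_1$ the *breadth*, and put $d_\infty=\sup_Jd_J$.

Thus each rule in the star continues at a history where all other rules of the same or a lower layer have stopped. The numbers $s$ and $d_\infty$ are the star number and the eluder dimension centered at the empty set. The definition gives
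$$\mathrm{VC}(\mathcal A)\le s\le d_J\le Js,\qquad d_{J+J'}\le d_J+d_{J'},\qquad d_J\ge J\wedge d_\infty. \tag{1}$$
The *breadth of $\mathcal C$ on $Y$* is defined like $s$, with rules from $\mathcal C$ and witnesses from $Y\subset\mathcal Z$.

## 3 NOTABLE EXAMPLES

**(1) Timers.** Let the only signal be a tick, emitted at each permitted interrupt time. This recovers the timer rules of [1]. The $L$ rules of each arm are nested, so $d_J=K(L\wedge J)$.

**(2) Interrupting when all monitors agree.** Consider one arm whose signals are vectors of $q$ nonnegative integer scores. Monitor $i$ raises an alarm once its score has exceeded a threshold $a_i$, and the task is interrupted when all $q$ alarms have been raised. The class contains one rule for each threshold vector.

Each witness of a 1-layered star is kept alive by some monitor of its own rule. If two witnesses used the same monitor, the rule with the larger threshold would contain both. Hence $s\le q$.

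Conversely, for $i\le q$ and $\lambda\le J$, take the rule with $a_i=\lambda$ and all other thresholds zero. Give it the witness consisting of one signal, with score $\lambda$ in coordinate $i$ and $J+1$ elsewhere. These pairs form a $J$-layered star, so $d_J=qJ$. The leading term of the regret is $\sqrt{q\tau\log(\ell)/\ell}$, up to logarithms of $q$.

**(3) Interrupting at the first alarm.** Use the same $q\ge2$ monitors, but interrupt when any alarm is raised. The VC dimension is at most $q$. However, the vectors $(i,n-i,0,\dots,0)$, used both as thresholds and as signals, form arbitrarily large stars, so $s=\infty$. The regret is $\tilde\Theta(\sqrt\tau)$. Although this class has the same parameters as the previous one, its regret is larger by a factor of roughly $\sqrt\ell$.

## 4 DEADLINES WITH KNOWN STATISTICS

A good rule may have a duration with infinite variance. We first show that a deadline repairs this at almost no cost.

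Fix an integer $\kappa\ge1$, which will serve as a guess for $\ell$. For $1\le h\le H$, let $D_h=h\kappa$. Let $D_0$ be a random deadline, drawn independently for each task, with
$$\mathbb P(D_0=h\kappa)=\frac{2^{h-1}}{2^H-1},\qquad 1\le h\le H.$$
A rule is run *under* a deadline $D$ if the task is also interrupted at age $D$.

For a given $D$, we use three *task statistics* $\xi=(\xi(z))_{z\in\mathcal Z}$:
$$R\,\mathbb I_{\{X\le D,\,Z(X)=z\}},\qquad \int_0^{X\wedge D}\mathbb I_{\{Z(t)=z\}}\,dt,\qquad \int_0^{X\wedge D}\Big(1+\frac{2t}\kappa\Big)\mathbb I_{\{Z(t)=z\}}\,dt .$$
Their means, taken under the arm of $z$, define finite measures $f,\mu,\nu$ on $\mathcal Z$. We write $\xi(S)=\sum_{z\in S}\xi(z)$. For a rule $A$ and $T=T_A\wedge D$, the mean reward is $f(A)$, while $\mu(A)=\mathbb E[T]$ and $\nu(A)=\mathbb E[T+T^2/\kappa]$. Let $r_D(A)=f(A)/\mu(A)$.

A subset of $[0,\infty)$ of length $x$ has $\int 2t\,dt\ge x^2$. Hence, for every set $S$ of histories of one arm,
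$$\mathbb E[\xi(S)^2]\le f(S)\ \text{ for the first statistic},\qquad \mathbb E[\xi(S)^2]\le\kappa\nu(S)\ \text{ for the second}. \tag{2}$$

**Proposition 4.1 (Deadlines).** *Let $A$ be a rule with rate $\rho\ge1/\kappa$. There is $h\in\{0,\dots,H\}$ such that, under $D=D_h$, we have $\nu(A)\le25\mu(A)$ and*
$$r_D(A)\ge\begin{cases}\rho(1-1/\tau),&h=0,\\ \rho+1/(H\kappa),&h\ge1.\end{cases}$$

*Proof.* Let $G_i=\mathbb E[(T_A-i\kappa)^+]$, so that $G_0\le1/\rho<\infty$. Under $D_i$ with $i\ge1$, we have $\mu(A)=G_0-G_i$. The lost reward is at most $\mathbb P(T_A>i\kappa)\le(G_{i-1}-G_i)/\kappa$. Therefore
$$f(A)-\rho\mu(A)\ge(2G_i-G_{i-1})/\kappa. \tag{3}$$
Let $h$ be the first $i\in\{1,\dots,H\}$ with $2G_i-G_{i-1}\ge G_0/H$, and let $h=0$ if there is none. Put $h'=h$ if $h\ge1$, and $h'=H$ otherwise. By induction, $G_i\le(2^{-i}+1/H)G_0$ for $i<h'$. Thus
$$\mathbb E[(T_A\wedge D_h)^2]\le2\kappa\sum_{i=1}^{h'}i(G_{i-1}-G_i)\le2\kappa\sum_{i<h'}G_i\le6\kappa G_0 .$$
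If $h\ne1$, then $\mu(A)\ge G_0-G_1\ge G_0/4$, and so $\nu(A)\le25\mu(A)$. If $h=1$, then $\nu(A)\le2\mu(A)$ directly.

For $h\ge1$, the rate bound follows from (3) and $\mu(A)\le G_0$. For $h=0$, average (3) over $D_0$. The sum telescopes, giving
$$f(A)-\rho\mu(A)\ge\frac{2^HG_H-G_0}{(2^H-1)\kappa}\ge-\frac{4\rho\mu(A)}{2^H-1}\ge-\frac{\rho\mu(A)}\tau.\qquad\square$$

The strict gain for $h\ge1$ means that only $D_0$ needs to be explored to high accuracy. This keeps $\log\tau$ out of the leading term of the regret.

## 5 ALGORITHM DESIGN

We use the following standard facts.

**(F1)** [17] A set class of VC dimension at most $V\ge1$ has $\epsilon$-covers of size $(C/\epsilon)^{CV}$ in the distance $P(A\triangle B)$, for every probability $P$ and $\epsilon\le1$. By chaining, $\mathbb E\sup_A\sum_{i\le n}\sigma_i\mathbb I_{\{x_i\in A\}}\le C\sqrt{Vn}$ for independent uniform signs $\sigma_i$ and any points $x_i$.

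**(F2)** [18, Corollary 5.1] Let a pointwise measurable function class have an envelope $F\le F_{\max}$. Suppose that it has $L_2(Q)$-covers of radius $\epsilon\|F\|_{Q,2}$ and size $(a/\epsilon)^V$, for all finitely supported $Q$ and $\epsilon\le1$, where $a\ge e$ and $V\ge1$. Let $\sup_gPg^2\le\sigma^2\le PF^2$ and $\Lambda=\ln(a\|F\|_{P,2}/\sigma)$. Then
$$\mathbb E\sup_g|P_ng-Pg|\le C\big(\sigma\sqrt{V\Lambda/n}+F_{\max}V\Lambda/n\big).$$

**(F3)** [19, Section 5.1] For a set class of VC dimension at most $V\ge1$, with probability at least $1-\delta$, every set $S$ in the class satisfies
$$|P_n(S)-P(S)|\le P(S)/2+C\big(V\ln(2n)+\ln(1/\delta)\big)/n.$$

Let $\bar{\mathcal C}$ be the closure of a class $\mathcal C$ in the compact space $\{0,1\}^{\mathcal Z}$. Its members are rules. By dominated convergence, non-strict bounds on $f,\mu,\nu,r_D$ and on second moments extend from $\mathcal C$ to $\bar{\mathcal C}$. For a finite class, $\bar{\mathcal C}=\mathcal C$.

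### 5.1 Information Structure

A trial of a rule $A$ reveals $\xi(z)$ for every $z\in A$. If $A$ is drawn at random, then $z$ is covered with probability $p(z)=\mathbb P(z\in A)$. Some histories may have to be covered rarely. The next theorem arranges for the class to be simple on those histories.

**Theorem 5.1 (Design).** *There is a constant $C_1\ge1$ with the following property. Let $\mathcal C\neq\emptyset$ have breadth at most $b\ge1$ on $Y$, and let $M\ge1$. There is a distribution on $\bar{\mathcal C}$ such that the VC dimension of $\mathcal C$ on $\{z\in Y:p(z)<1/M\}$ is at most $C_1b/M$.*

*Proof.* Let $u=\lfloor C_1b/M\rfloor+1$. We need every shattered $u$-subset of $Y$ to contain a point with $p(z)\ge1/M$. Each of these conditions is closed in the compact space of distributions on $\bar{\mathcal C}$. It therefore suffices to satisfy them for a finite nonempty family $\mathcal S$ of shattered $u$-sets.

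For $S\in\mathcal S$, let $P_S$ be uniform on $2^u$ rules that realize all subsets of $S$. Define
$$a(S,S')=\mathbb E_{A\sim P_S}|A\cap S'|/u,$$
and extend $a$ bilinearly to distributions. Consider the symmetric game in which playing $S'$ against $S$ costs $a(S,S')$. By Nash's theorem [20], it has a symmetric equilibrium $q$. Thus
$$a(q,S')\ge a(q,q)\qquad\text{for all }S'\in\mathcal S .$$
Under the mixture $\sum_Sq(S)P_S$, the left side is the average of $p$ over $S'$. It remains to prove that $a(q,q)\ge1/M$.

Suppose otherwise, and let $n=\lceil M/4\rceil$. Draw $n$ independent pairs $S_i\sim q$ and $A_i\sim P_{S_i}$. For $z\in S_i$, set $\sigma_{i,z}=1$ if $z\in A_i$, and $\sigma_{i,z}=-1$ otherwise. Given the sets $S_i$, these are $nu$ independent uniform signs.

The union $V=\bigcup_iA_i$ covers every pair $(i,z)$ with a positive sign. It covers a pair with a negative sign only if $z\in A_j$ for some $j\ne i$. Hence
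$$\mathbb E\sum_{i}\sum_{z\in S_i}\sigma_{i,z}\mathbb I_{\{z\in V\}}\ge\frac{nu}2-n(n-1)u\,a(q,q)\ge\frac{nu}4 .$$
If unions of rules shatter a set, then each of its points is isolated by a single rule, so the set is the witness set of a star. Unions of rules therefore have VC dimension at most $b$ on $Y$. By (F1), $nu/4\le C\sqrt{bnu}$, so $u\le64C^2b/M$. This is a contradiction when $C_1\ge64C^2$. $\square$

### 5.2 Concentration Inequalities for Classes of Rules

Where the coverage is about $1/M$, importance weighting multiplies variances by $M$. Theorem 5.1 reduces the dimension there to $O(b/M)$. The two factors cancel, which gives the following result.

**Proposition 5.2 (Uniform Estimation).** *Fix a deadline. Let $\mathcal C\neq\emptyset$ have breadth at most $b\ge1$ on $Y$, let $n\ge1$, and let $\delta\le1/e$. There is an experiment of at most $C\psi(b)\,n\ln(1/\delta)$ tasks, each run with a rule from $\bar{\mathcal C}$, with the following property.*

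*Let $\xi$ be a task statistic with mean measure $\phi$. Suppose that $\xi(\mathcal Z)\le\beta$, and that $\mathbb E[\xi(A\cap Y)^2]\le v$ for all $A\in\mathcal C$. The experiment gives bounded nonnegative estimates such that, with probability at least $1-\delta$,*
$$\sup_{A\in\mathcal C}|\hat\phi(A)-\phi(A\cap Y)|\le\sqrt{v/n}+\beta/n .$$
*Neither the experiment nor the estimates use $v$ or $\beta$.*

The proof is in Appendix A.

### 5.3 The LAYER-BwI Algorithm

The algorithm knows only $\mathcal A$ and $\tau$, and assumes $s<\infty$. It runs epochs $\kappa=1,2,4,\dots$ until time expires. Each epoch has three steps. The constant $C_2$ below is chosen sufficiently large, and $C_3$ is then chosen sufficiently large.

**Step 1: Sort the rules by duration.** For each deadline $D_0,\dots,D_H$ separately, put $\beta=2H^2\kappa$ and $\mathcal R=\mathcal A$. For $j=\lceil\log\beta\rceil,\dots,1,0$, while $\mathcal R$ is nonempty, do the following.

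1. Estimate $\mu$ and $\nu$ on $\mathcal R$ by Proposition 5.2, with $Y=\mathcal Z$, $b=s$, $n=\lceil10^7\beta2^{-j}\rceil$ and $\delta=2^{-4H}$.
2. Remove from $\mathcal R$ the rules with $\hat\nu>2^j/4$.
3. Let the *group* $\mathcal C_j$ consist of the removed rules with $\hat\mu\ge2^j/200$.

Empty groups are ignored. Put $w=\lceil\log(256s\psi(s))\rceil$. Let $U_j$ be the union of all rules in the groups of this deadline with index at most $j-w$. Let $b_j$ be the larger of 1 and the breadth of $\mathcal C_j$ on $\mathcal Z\setminus U_j$. Finally, let $W=\sum_j\psi(b_j)$, summed over the groups of $D_0$.

**Step 2: Create a learner for each group.** The learner for $\mathcal C_j$ runs all its tasks under the deadline of its group. Its accuracy $\epsilon$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ that is at most $\sqrt{W\kappa/\tau}$ for the deadline $D_0$, and at most $1/(20H^3)$ for the other deadlines.

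Put $m=2^j$. The learner starts with all of $\mathcal C_j$ and performs phases $\eta=\frac12,\frac14,\dots,\epsilon$. In phase $\eta$, it applies Proposition 5.2 twice to the surviving rules:

| $Y$ | $b$ | $n$ |
|---|---|---|
| $\mathcal Z\setminus U_j$ | $b_j$ | $\lceil C_2(\kappa/m)(\eta^{-2}+H/\eta)\rceil$ |
| $U_j$ | $s$ | $\lceil C_2(\kappa/m)(\eta^{-2}/\psi(s)+H/\eta)\rceil$ |

Both applications use $\delta=\delta_\eta/4$, where $\delta_\eta=\exp(-\min\{\sqrt{\eta/\epsilon},2H\})$. Adding their results gives $\hat f$ and $\hat\mu$. The learner sets $\hat r=\hat f/\max\{\hat\mu,m/250\}$ and keeps the rules with $\hat r\ge(1-\eta/2)\sup\hat r$. After its last phase, or at once if $\epsilon=1$, it repeats any one survivor.

**Step 3: Share the server.** Give each learner the bonus
$$B=C_3\big(\psi(b_j)/\epsilon+\psi(s)H^3\big).$$
Its *index* is its total reward plus $B$, divided by its total time. The index is infinite before the learner's first task. Repeatedly let a learner with the largest index run its next task. End the epoch when no index is at least $1/\kappa$.

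## 6 PERFORMANCE ANALYSIS

### 6.1 Regret Upper Bound for LAYER-BwI

**Theorem 6.1 (Upper Bound).** *Let $s<\infty$ and $d=d_{\lceil\log\ell\rceil}$. For every task law with $1/\ell\le r^*\le2/\ell$, LAYER-BwI satisfies*
$$Reg_\pi(\tau)\le C\log^{5/2}(2s)\,\sqrt{dN}+Cs\log^9\tau .$$

The proof is in Appendix B and has three parts. First, stars taken from well-separated groups combine into a layered star, so $\sum_jb_j=O(d\log(2s))$. Second, the learner of the best group keeps its index close to $r^*$. Third, every other learner then either earns nearly this rate or stops being selected, and it loses at most twice its bonus.

### 6.2 Regret Lower Bound for Admissible Policies

**Theorem 6.2 (Lower Bound).** *Let $\mathcal A$ contain at least two rules, let $\ell\ge10^5s$, and let $d=d_{\lceil\log\ell\rceil}$. Then*
$$Reg^*(\tau,\ell)\ge c\min\Big\{N,\ \sqrt{dN/\log(2s)}\Big\}.$$

The proof is in Appendix C. The bound applies to each class individually. It holds even for policies that know $\ell$ and use rules outside $\mathcal A$.

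### 6.3 The Four Regret Rates

**Theorem 6.3 (Classification).** *Fix a class $\mathcal A$ with at least two rules. For all sufficiently large $\ell$ and all $\tau\ge\ell^2$, the minimax regret is as follows. Constants may depend on $\mathcal A$, and $\tilde\Theta$ hides powers of $\log\tau$.*

| Class | $Reg^*(\tau,\ell)$ |
|---|---|
| $d_\infty<\infty$ | $\Theta(\sqrt N)$ |
| $s<\infty$ and $d_\infty=\infty$ | $\Theta(\sqrt{N\log\ell})$ |
| $\mathrm{VC}(\mathcal A)<\infty$ and $s=\infty$ | $\tilde\Theta(\sqrt{N\ell})$ |
| $\mathrm{VC}(\mathcal A)=\infty$ | $\Theta(N)$ |

The proof is in Appendix D. By (1), every class belongs to exactly one row. The four rows are realized by finite classes, Example 2, Example 3, and the class of all rules on two or more signals, respectively.

### 6.4 Discussion

The quantity $Reg^*(\tau,\ell)^2/N$ plays the role of the number of arms. As rewards become rare, it stays bounded, grows like $\log\ell$, or grows at least like $\ell$. No class has an intermediate growth rate.

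The results have several limits. The leading terms in Theorems 6.1 and 6.2 differ by $O(\log^3(2s))$, and we do not determine the dependence on the class when $\ell$ is smaller than its breadth. The lower bounds choose the times of the signals, so a restricted timing model may be easier. Unlike [1], we require bounded rewards and a minimum task duration, and our bounds are worst-case rather than distribution-dependent. We make no claim of computational efficiency.

## 7 CONCLUSIONS

The information sharing between timer values found in [1] is one case of a general phenomenon. When rewards are sufficiently rare, a class of interrupt rules of finite breadth behaves like a bandit with $d_{\lceil\log\ell\rceil}$ arms, up to logarithms of the breadth. Heavy-tailed completion times do not change this count. Over all classes, only four regret rates occur.

## A PROOF OF PROPOSITION 5.2

Let $I$ be the least integer with $2^I>C_1b$. For $0\le i\le I$, take the distribution of Theorem 5.1 with $M=2^i$, and let $p_i$ be its coverage function. Let $Y_i$ consist of those $z\in Y$ for which $i$ is the first index with $p_i(z)\ge2^{-i}$.

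The VC dimension of $\mathcal C$ on $Y_i$ is at most $2C_1b2^{-i}$, and this number is at least 1. On the rest of $Y$, the VC dimension is zero, so each point there belongs to all rules or to none. A point in all rules has coverage 1 and lies in $Y_0$. Hence the sets $A\cap Y_i$ partition $A\cap Y$ for every $A\in\mathcal C$.

Fix $i$. Draw a rule $A'$ from the $i$-th distribution and run one task with it. Put
$$\omega(z)=\frac{\xi(z)\mathbb I_{\{z\in A'\cap Y_i\}}}{p_i(z)},\qquad g_A=\omega(A),\qquad F=\omega(\mathcal Z),$$
with $\omega=0$ outside $Y_i$. These quantities are observed, and $\mathbb E[g_A]=\phi(A\cap Y_i)$. We may assume that $0<v\le\beta^2$. Then
$$\mathbb E[g_A^2]=\sum_{z,z'\in A\cap Y_i}\mathbb E[\xi(z)\xi(z')]\frac{\mathbb P(z,z'\in A')}{p_i(z)p_i(z')}\le2^iv=:\sigma^2 .$$
Also $F\le2^i\xi(A'\cap Y)$, so $F\le2^i\beta$ and $\mathbb E[F^2]\le4^iv$.

For a finitely supported $Q$, define the measure $\chi(z)=\mathbb E_Q[F\omega(z)]$ on $Y_i$. Its total mass is $\mathbb E_Q[F^2]$, and
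$$\mathbb E_Q[(g_A-g_B)^2]\le\chi(A\triangle B).$$
By (F1), the covering condition of (F2) holds with $V=Cb2^{-i}$. Pointwise measurability follows from the separability of $\{0,1\}^{\mathcal Z}$.

Apply (F2) with the envelope $F+\sigma\le2^{i+1}\beta$, for which $\Lambda\le CI$. The averages of $g_A$ over $n'$ tasks then have expected uniform error at most
$$C\big(\sqrt{bvI/n'}+b\beta I/n'\big).$$
Take $n'=\lceil C'bI^3n\rceil$ and add the estimates over $i$. For large $C'$, the expected uniform error is at most $\frac14(\sqrt{v/n}+\beta/n)$. By Markov's inequality, the required accuracy holds with probability at least $3/4$.

Repeat the experiment $O(\ln(1/\delta))$ times and take pointwise medians. By Hoeffding's inequality, with probability at least $1-\delta$, more than half of the repetitions are uniformly accurate. The medians are then uniformly accurate too. The number of tasks is $O(bI^4n\ln(1/\delta))$. $\square$

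## B PROOF OF THEOREM 6.1

Give every sorting step and every learner its own independent stream of tasks. Their behavior is then defined whether or not the algorithm reaches them. In the two lemmas, fix an epoch $\kappa\le4\tau$ and a deadline $D$. Sorting *succeeds* if, for every $j$, all estimates made at index $j$ have error at most $2^j/1000$.

**Lemma B.1.** *Sorting fails with probability at most $CH2^{-4H}$. Its expected duration, counted on the event of success, is at most $C\psi(s)H^4\kappa$. On success:*

*(a) Every rule with $\nu\le25\mu$ belongs to a group.*

*(b) Every $A\in\mathcal C_j$ satisfies $2^j/250\le\mu(A)\le\nu(A)\le2^j$. If $\mathcal C_j\neq\emptyset$, then $2^j<2^{16}\kappa$.*

*(c) If $\theta$ is the supremum of $r_D$ over all groups, then $\nu(U_j)\le2^j/(256\psi(s))$ and $f(U_j)\le\theta2^j/\psi(s)$.*

*(d) $\sum_j\psi(b_j)\le C\log^5(2s)\,d_{\log\kappa+16}$.*

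*Proof.* We claim that $\nu\le2^j$ on $\mathcal R$ at index $j$, provided the earlier estimates were accurate. This holds initially, because both statistics have total mass at most $\beta$. Given the claim at $j$, Proposition 5.2 with $v=\beta2^j$ gives errors at most $2^j/1000$, except with probability $2\cdot2^{-4H}$. The remaining rules then have $\nu\le2^{j-1}$, which continues the induction.

There are $O(H)$ indices. Each uses $O(\psi(s)H\beta2^{-j})$ tasks of mean duration at most $2^j$. This proves the first two assertions.

Since $\nu\ge1$ for every rule, all rules are eventually removed. A rule removed at $j$ has $\nu\ge2^j/5$. If also $\nu\le25\mu$, then $\mu\ge2^j/125$, so the rule enters $\mathcal C_j$. This proves (a). The first part of (b) follows from the thresholds. The second follows from $\mu(A)^2\le\kappa\nu(A)$.

For (c), cover a finite subset of $U_j$ by a minimal family of rules from groups of index at most $j-w$. By minimality, each rule contains a point that the others do not, so there are at most $s$ rules. Hence $\nu(U_j)\le s2^{j-w}$ and $f(U_j)\le s\theta2^{j-w}$.

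For (d), parts (b) and (c) show that no rule of $\mathcal C_j$ is contained in $U_j$. Each nonempty group therefore contains a star of size $b_j$ with witnesses outside $U_j$. For the indices $j$ in one residue class modulo $w$, these stars together form a layered star with at most $\log\kappa+16$ layers. Thus $\sum_jb_j\le w\,d_{\log\kappa+16}$. Now use $b_j\le s$ and $w\le C\log(2s)$. $\square$

**Lemma B.2.** *Condition on a successful sorting, and suppose that $\theta\ge1/(2\kappa)$. Take a group over which the supremum of $r_D$ is $\theta$. Let $(T_n,R_n)$ be the durations and rewards of its learner's tasks. For $0<\rho'\le\min\{\theta,5/\kappa\}$ and $x\ge\epsilon$, the inequalities*
$$\sum_{i\le n}R_i+B\ge\rho'(1-2x)\sum_{i\le n}T_i\qquad\text{for all }n \tag{4}$$
*hold except with probability $Ce^{-\sqrt{x/(2\epsilon)}}+C/\tau$.*

*Proof.* We may assume that $x<1/2$.

*Step 1: Elimination.* By (2) and Lemma B.1, outside $U_j$ we may take $(v,\beta)=(\theta m,1)$ for the reward and $(v,\beta)=(\kappa m,H\kappa)$ for the duration. On $U_j$, both values of $v$ may be divided by $\psi(s)$. Since $1/\kappa\le2\theta$, phase $\eta$ gives
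$$|\hat f-f|\le C\eta\theta m/\sqrt{C_2},\qquad|\hat\mu-\mu|\le C\eta m/\sqrt{C_2}$$
for all survivors, except with conditional probability $\delta_\eta$. For large $C_2$, this implies $|\hat r-r_D|\le\eta\theta/8$. Call such a phase *accurate*.

Suppose that the supremum of the surviving rates is $\theta$ before an accurate phase. Every survivor with rate at least $(1-\eta/8)\theta$ is kept, so the supremum remains $\theta$. Every kept rule has rate at least
$$\big((1-\eta/2)(1-\eta/8)-\eta/8\big)\theta\ge(1-\eta)\theta .$$
There are at most $3H$ phases. Summing $\delta_\eta$, all phases with $\eta>x/2$ are accurate except with probability $Ce^{-\sqrt{x/(2\epsilon)}}+C/\tau$. For the analysis, stop the learner at the end of the first such phase that is inaccurate.

Put $\gamma_n=2\eta$ if task $n$ belongs to phase $\eta$, and $\gamma_n=0$ after the last phase. The surviving class only shrinks. Hence every task of the stopped learner uses a rule with rate at least $(1-x-\gamma_n)\rho'$.

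Phase $\eta$ has at most $C(\kappa/m)\big(\psi(b_j)\eta^{-2}+\psi(s)H/\eta\big)\ln(1/\delta_\eta)$ tasks. Using $\rho'\kappa\le5$, we obtain, for large $C_3$,
$$\rho'm\sum_n\gamma_n\le C\sum_\eta\Big(\frac{\psi(b_j)}{\sqrt{\eta\epsilon}}+\psi(s)H^2\Big)\le B/2 . \tag{5}$$

*Step 2: Realized rewards.* Let $Y_n=\rho'(1-2x)T_n-R_n$ and $\alpha=(x\wedge H^{-1})/1251$. Since $Y_n\le5H$, we have $\alpha Y_n\le1$. Condition on the past and on the rule used for task $n$, and let $f$ and $\mu$ be that rule's mean reward and duration. By Lemma B.1(b),
$$\mathbb E[Y_n^2]\le\rho'^2\kappa m+f\le1250\rho'\mu+f .$$
The inequality $e^y\le1+y+y^2$ holds for $y\le1$. It gives
$$\mathbb E[e^{\alpha Y_n}]\le1+\alpha\big[\rho'\mu(1-2x+1250\alpha)-(1-\alpha)f\big]\le1+\alpha\rho'\mu(\gamma_n-x+1251\alpha)\le e^{\alpha\rho'm\gamma_n}.$$
So the stopped process $\exp\big(\alpha\sum_{i\le n}(Y_i-\rho'm\gamma_i)\big)$ is a nonnegative supermartingale. By its maximal inequality and (5), the stopped learner violates (4) with probability at most $e^{-\alpha B/2}$. For large $C_3$, we have $\alpha B/2\ge\min\{x/\epsilon,H^2\}$. This proves the lemma. $\square$

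*Proof of the theorem.* We may assume that $s\le\tau$ and $r^*\tau\ge2$, since the bound is trivial otherwise. Choose $A^*\in\mathcal A$ with rate $\rho\ge r^*-1/\tau$. Let $\kappa_*$ be the power of two with $2\le\rho\kappa_*<4$. Then $\kappa_*\le\min\{4\tau,8\ell\}$.

Define the *loss* of a period as $\rho$ times its length, minus its reward. All sorting steps of the epochs $\kappa\le\kappa_*$ succeed except with probability $C/\tau$. Failure contributes $O(1)$ to the expected loss, so we work on the event of success.

By Lemma B.1(d) and (1), each of these epochs has $W\le\bar W:=Cd\log^5(2s)$. Each also has $O(H^2)$ learners. The sum of its bonuses is therefore
$$\Sigma_\kappa\le C\big(\sqrt{\bar W\tau/\kappa}+\psi(s)H^5\big). \tag{6}$$

Suppose that Step 3 of an epoch occupies time $t$ before the horizon, and that every selected index is at least $y$, where $0\le y\le4/\kappa$. Just before its last task, each selected learner has reward at least $y$ times its time, minus its bonus. That last task lasts at most $H\kappa$, and $yH\kappa\le B$. Summing over the learners gives
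$$\text{reward of Step 3}\ \ge\ yt-2\Sigma_\kappa. \tag{7}$$

*Epochs with $\rho\kappa<1$.* Apply (7) with $y=1/\kappa$ and multiply by $\rho\kappa$. Since the reward is nonnegative, Step 3 loses at most $2\rho\kappa\Sigma_\kappa$.

*The epochs $\kappa\in\{\kappa_*/2,\kappa_*\}$.* Let $\Delta_\kappa\in[0,1]$ be the least number such that some learner has index at least $\rho(1-\Delta_\kappa)$ after every number of its own tasks. Apply Proposition 4.1 to $A^*$. By Lemma B.1(a), $A^*$ belongs to a group of the resulting deadline $D_h$, so Lemma B.2 applies to that deadline.

- If $h=0$, take $\rho'=\rho(1-1/\tau)$. Then (4) implies $\Delta_\kappa\le2x+1/\tau$. Integrating the tail bound gives a conditional mean of at most $C\epsilon+C/\tau$.
- If $h\ge1$, take $\rho'=\rho(1+\frac1{4H})$ and $x=\frac1{10H}$. Then $\rho'(1-2x)\ge\rho$ and $x/(2\epsilon)\ge H^2$. Thus $\Delta_\kappa=0$ except with probability $C/\tau$.

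In both cases,
$$\rho\tau\,\mathbb E[\Delta_\kappa]\le C\rho\sqrt{\bar W\kappa\tau}+C. \tag{8}$$
By (7) with $y=\rho(1-\Delta_\kappa)$, Step 3 loses at most $\rho\tau\Delta_\kappa+2\rho\kappa\Sigma_\kappa$.

*Later epochs.* If $\Delta_{\kappa_*}\le1/2$, some index always stays at least $\rho/2\ge1/\kappa_*$, so epoch $\kappa_*$ never ends. Otherwise, later epochs lose at most $\rho\tau\le2\rho\tau\Delta_{\kappa_*}$.

Finally, add the sorting times from Lemma B.1, and use (6) and (8):
$$\rho\tau-\mathbb E[Rew_\pi(\tau)]\le C+C\sum_{\kappa\le\kappa_*}\rho\kappa\Big(\sqrt{\bar W\tau/\kappa}+\psi(s)H^5\Big)\le C\Big(\sqrt{\bar W\rho\tau}+\psi(s)H^5\Big).$$
The last step holds because $\kappa$ ranges over powers of two and $\rho\kappa_*<4$. Since $r^*\tau-1\le\rho\tau\le2N$ and $s\le\tau$, the theorem follows. $\square$

## C PROOF OF THEOREM 6.2

**Lemma C.1.** *Suppose that $\mathcal A$ has a $J$-layered star with $n\ge2$ pairs and at most $b$ pairs in each layer. If $\ell\ge(300b)^J$, then $Reg^*(\tau,\ell)\ge\frac1{64}\min\{N,\sqrt{nN}\}$.*

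*Proof.* The witnesses are distinct. If one is a prefix of another, then it has a strictly lower layer, because rules are closed under prefixes.

*The instances.* A task chooses uniformly among the witnesses of its arm. Its *route* is the sequence of prefixes leading to that witness. An arm with no witness has a route consisting only of its root. Let $q_i\ge1/n$ be the probability that the route of the relevant arm contains $z_i$.

Put $a_i=32(32b)^{\lambda_i-1}$, and give stage $z_i$ the duration $t(z_i)=a_i/q_i$. Give the remaining roots duration 1. Give all other stages a small rational duration, so that non-witness stages take at most 2 time units on any route. Since $n\le Jb$, each route takes at most
$$2+64n(32b)^{J-1}\le(66b)^J\le\ell/4 .$$

Under $P_0$, at the end of each stage $z$, the task completes with reward 1 with probability $t(z)/\ell$, independently of its route. A task that finishes its route without this event completes with reward 0. Under $P_i$, the probability at $z_i$ alone is multiplied by $1+\epsilon$, where $\epsilon=\frac18\min\{1,\sqrt{n/N}\}$. The success probabilities along any route sum to at most $1/2$.

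*The best rate.* Under $P_i$, every rule has rate in $[1/\ell,(1+\epsilon)/\ell]$. The rule $A_i$ spends expected time at least $a_i/2$ in stage $z_i$. Every other witness that it contains has a lower layer. Its expected time elsewhere is therefore at most $2+2ba_i/(32b)\le a_i/8$. Consequently,
$$r^*\ge(1+3\epsilon/4)/\ell .$$

*The reward of a policy.* Let $\tau_i$ be the total duration of the visits to stage $z_i$ that are run to their end by time $\tau$. Choose $i$ with $\mathbb E_0[\tau_i]\le\tau/n$. For $p\le1/4$, the Bernoulli divergence satisfies $\mathrm{kl}(p,(1+\epsilon)p)\le2\epsilon^2p$. By the chain rule, the laws of the observations satisfy
$$\mathrm{KL}(P_0\,\|\,P_i)\le2\epsilon^2\mathbb E_0[\tau_i]/\ell\le2\epsilon^2N/n .$$
By Pinsker's inequality, their total variation distance is at most $1/8$. Hence $\mathbb E_i[\tau_i]\le5\tau/8$, and
$$\mathbb E_i[Rew_\pi(\tau)]\le(\tau+\epsilon\,\mathbb E_i[\tau_i])/\ell\le(1+5\epsilon/8)N .$$
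The regret is at least $\epsilon N/8$. $\square$

To prove the theorem, take $b=s$, $J=\lfloor\log\ell/\log(300s)\rfloor\ge1$ and $n=d_J$. By (1), $d\le C\log(2s)\,d_J$. If $s\ge2$, then $n\ge2$. If $s=1$, then $J\ge2$, and any two distinct rules are nested and form a 2-layered star. So $n\ge2$ in both cases, and Lemma C.1 applies. $\square$

## D PROOF OF THEOREM 6.3

In this appendix, constants may depend on $\mathcal A$ and $K$. Since $\tau\ge\ell^2$, we have $N\ge\sqrt\tau\ge\ell$. The additive term in Theorem 6.1 is therefore $O(\sqrt N)$, and the first two rows follow from Theorems 6.1 and 6.2 and from (1). The lower bound in the third row follows from Lemma C.1 with $J=1$ and $n=b=\lfloor\ell/300\rfloor$. The upper bound $2N$ in the fourth row is trivial. Two bounds remain.

### D.1 Infinite VC Dimension

Take a shattered set of $2n$ histories of one arm. None is a prefix of another. Use routes as in Lemma C.1, with duration 4 at these histories and total duration at most 2 elsewhere.

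Choose a uniformly random half $S$ of the shattered set. Let the success probability be $8/\ell$ on $S$, zero on the other half, and $t(z)/\ell$ at all other stages. Every rule has rate at most $2/\ell$. A rule with trace $S$ spends expected time at least 1 in $S$ and at most 2 elsewhere, so $r^*\ge4/(3\ell)$.

At most $\tau+1$ tasks are started. As $n\to\infty$, they all have different routes with probability tending to 1. After averaging over $S$, the law of the observations is therefore within $o(1)$, in total variation, of the law in which every stage has success probability $t(z)/\ell$. Under that law, every policy earns at most $N$ in expectation. Hence $Reg^*(\tau,\ell)\ge N/3$.

### D.2 Finite VC Dimension

We construct a policy that knows $\ell$ and has regret $\tilde O(\sqrt\tau)$. Put $\kappa=\lceil2\ell\rceil$. A *full run* is a task that is interrupted only by its deadline.

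**Lemma D.1.** *Fix an arm, a deadline and a finite nonempty class $\mathcal C$ of rules of that arm. Let $\Lambda=\ln(|\mathcal C|\tau^2)$, $n\ge4\Lambda$ and $\gamma=\sqrt{\Lambda/n}$. There is an experiment of $n$ tasks, each of which is a full run with probability $\gamma$ and otherwise uses a rule of $\mathcal C$. It estimates $f$ and $\mu/(H\kappa)$ on $\mathcal C$ within $C\gamma$, except with probability $C\tau^{-2}$.*

*Proof.* Let $\xi_t$ be the sum of the reward statistic of task $t$ and its duration statistic divided by $H\kappa$. Its total mass is at most 2. Let $A_t$ be the rule used, and let $p_t(z)\ge\gamma$ be the conditional probability that $z\in A_t$. Define
$$y_t(A)=\frac{\gamma^2}2\sum_{z\in A\cap A_t}\frac{\xi_t(z)}{p_t(z)^2}\in[0,1].$$
When task $t$ is not a full run, draw its rule from $q_t(A)\propto\exp\big(\sum_{u<t}y_u(A)\big)$.

Write $\mathbb E_t$ for expectation given the past. Since $p_t(z)\ge\frac12q_t\{A:z\in A\}$, we have $\mathbb E_t\sum_Aq_t(A)y_t(A)\le2\gamma^2$. Using $e^y\le1+2y$ on $[0,1]$, we obtain
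$$\mathbb E\sum_A\exp\Big(\sum_{t\le n}y_t(A)\Big)\le|\mathcal C|e^{4\Lambda}.$$
Thus $\sum_ty_t(A)\le5\Lambda$ for all $A$, except with probability $\tau^{-2}$. Next, $\exp\big(\sum_t(\mathbb E_t[y_t(A)]/2-y_t(A))\big)$ is a supermartingale. So, except with a further probability $\tau^{-2}$, we have $\sum_t\mathbb E_t[y_t(A)]\le12\Lambda$ for all $A$.

For either summand $\xi'_t$ of $\xi_t$, the estimate $\sum_{z\in A\cap A_t}\xi'_t(z)/p_t(z)$ is conditionally unbiased and at most $1/\gamma$. By Cauchy–Schwarz, its square is at most $2y_t(A)/\gamma^2$. Its conditional variances therefore sum to at most $24n$.

Freedman's inequality [21] applies to a martingale with increments bounded by $a$. It bounds the probability of a deviation $x$, jointly with total conditional variance at most $V$, by $2\exp(-x^2/(2V+2ax))$. Take $x=C\gamma n$, average the estimates over $t$, and apply a union bound over $\mathcal C$. $\square$

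By Wald's identity, the regret is at most 1 plus the expected sum of $r^*\mu-f$ over the tasks started before $\tau$. We call this term the *charge* of a task. Every charge is $O(H)$. The failure events below have total probability $\tilde O(1/\tau)$, so they contribute $\tilde O(1)$.

*Step 1: Reduction to finitely many candidates.* Fix an arm and one of the deadlines $D_0,\dots,D_H$. One full run yields a sample from each of the subprobability measures $f$ and $\mu/(H\kappa)$ of that arm. For $f$, output the final history with probability equal to the reward received. For $\mu/(H\kappa)$, output the history at a uniform time in $(0,H\kappa)$, if the task was then running. In all other cases, output a dummy point.

Perform $\lceil CH^2\sqrt\tau\rceil$ full runs. Apply (F3) to the rules of the arm and to their pairwise symmetric differences. For large $C$, its additive error is at most $1/(12H\sqrt\tau)\le1/(4H\kappa)$. Since $\mu(A)\ge1$, every rule has $\hat\mu(A)\in[\mu(A)/4,\,2\mu(A)]$. Moreover, two rules that agree on both samples satisfy
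$$f(A\triangle A')\le\tau^{-1/2},\qquad\mu(A\triangle A')\le\ell\tau^{-1/2}.$$

Keep one rule for each trace on the samples, and do this for every arm and deadline. The total charge is $\tilde O(\sqrt\tau)$. By Sauer's lemma, there are $\tau^{O(1)}$ candidates. By Proposition 4.1 and the last display, one candidate has rate at least $r^*-C\tau^{-1/2}$.

Group the candidates by arm, by deadline, and by the power of two $m$ with $m\le\hat\mu<2m$. There are $O(H^2)$ groups, and $\mu=\Theta(m)$ within each.

*Step 2: Elimination.* Use rounds $t=t_0,2t_0,4t_0,\dots$, where $t_0=C\ell\sqrt\tau H^3$ for a large $C$. In round $t$, apply Lemma D.1 to the survivors of each group, with $n=\lceil t/m\rceil$. For some $e_t=O(H^{3/2}/\sqrt t)$ with $e_t\ell\le1/4$, this gives
$$|\hat f-f|\le e_t\mu,\qquad|\hat\mu-\mu|\le e_t\ell\mu .$$
It follows that $|\hat f/\hat\mu-r_D|\le2e_t(1+\ell r_D)$. After both the estimate and the true rate are capped at $2/\ell$, their difference is at most $6e_t$.

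Delete every candidate whose capped estimate is more than $12e_t$ below the largest one. A candidate with the best capped rate survives, and all survivors have rate at least $r^*-24e_t-C\tau^{-1/2}$. After the first round with $t\ge\tau$, repeat any survivor.

The full runs of round $t$ have expected charge $\tilde O(\sqrt t)$. The other tasks have total charge at most $\tilde O(t_0/\ell)=\tilde O(\sqrt\tau)$ in the first round, and at most $\tilde O(\sqrt t)$ in each later round. The final repetition has expected charge at most $(\tau+H\kappa)\cdot\tilde O(\tau^{-1/2})$. Summing gives regret $\tilde O(\sqrt\tau)=\tilde O(\sqrt{N\ell})$. $\square$
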